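# Resampling Winners: How to Make the $m$-out-of-$n$ Correction Valid for Every $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters often correct the winner's curse with the $m$-out-of-$n$ bootstrap. Its bias depends on the resample size $m$, and its usual theory requires $m/n\to0$. We ask whether its validity has to depend on $m$ at all, and show that it does not if the resampled excess is multiplied by $c=1/(\sqrt{1+n/m}-1)$. With normal estimates, the corrected value of the full-sample winner is then never biased upward, for either the selected or the best mean, and it is unbiased at ties. For independent arms, the matching lower confidence bound fails with probability at most $\alpha/(1-\alpha)$, whatever the means, the variances, the number of arms and $m$. With any smaller multiplier, the worst-case failure probability is one. For correlated arms the guarantee is $2\alpha$, and one additional resample gives simultaneous coverage of exactly $1-\alpha$. The results for independent arms extend to bounded outcomes with far more arms than observations per arm. The two unscaled corrections used in practice have sharp thresholds at $m=n/3$ and $m=n(\sqrt5-1)/2$.

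**Keywords:** A/B Testing, Winner's Curse, Bootstrap, Exchangeability, Uniform Inference

## 1 Introduction

A manager who tests several treatments usually deploys the one with the highest sample mean, and must then say what it is worth. That sample mean is too high on average. Berman, Zhang, and Zhao (2026), henceforth BZZ, separate two versions of this error. The *selective* winner's curse compares the estimate with the true mean of the deployed arm. The *global* winner's curse compares it with the highest true mean. The two differ by regret.

BZZ evaluate one $m$-out-of-$n$ bootstrap correction for each target. In their simulations these corrections remove too little bias at one resample size and too much at another. They note that theory does not say how to choose $m$. Partly for this reason they propose an empirical likelihood interval, for which they prove pointwise asymptotic coverage.

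The natural response is to search for a better $m$. We ask a different question: **can the same resamples be used in a way that is valid for every $m$, for both targets, and for any number of arms?**

We make four contributions. First, we identify the right multiplier for the resampled excess. It is neither $1$, as in BZZ, nor the textbook $\sqrt{m/n}$, but $c=1/(\sqrt{1+n/m}-1)$. The resulting estimate is never biased upward and is unbiased at ties (Theorem 1).

Second, and this is the main result, the same multiplier gives valid confidence bounds. For independent normal arms, a nominal 95% lower bound has coverage above 94.7% in every configuration and for every $m$, including $m=n$ (Theorem 2). It requires no pre-test for ties. We also give guarantees for correlated arms (Theorem 3) and for the nonparametric bootstrap with bounded outcomes (Theorem 5).

Third, drawing all resamples from a single outer resample makes coverage exact. A variant is exact in finite samples for symmetric errors with an unknown distribution (Theorem 4).

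Fourth, the multiplier is sharp. With any smaller one, including the textbook one, coverage can fall to zero as arms are added (Theorem 6).

## 2 Related literature

The bootstrap is inconsistent at a kink (Andrews, 2000; Fang and Santos, 2019), and the usual remedy is to let $m/n\to0$. For a fixed number of arms, this gives uniformly valid lower bounds for the best mean, by results on moment inequalities (Romano and Shaikh, 2008; Andrews and Guggenberger, 2009) and on convex functionals (Hong and Li, 2018). Guo and He (2021) give a tuned bootstrap with pointwise guarantees for both targets. Xu et al. (2026) study the choice of $m$ numerically. Our guarantees hold at each fixed $m/n$, are uniform in the means and in the number of arms, and cover the selective target.

The multiplier itself has a precedent. Inverting a subsampling test centered at the hypothesized value (Politis, Romano, and Wolf, 1999) gives $1/(\sqrt{n/m}-1)$, and $c$ is its analogue for sampling with replacement. Extrapolating across noise levels also underlies Cook and Stefanski (1994) and Shimodaira (2004). To our knowledge, the guarantees at fixed $m/n$ and their sharpness are new.

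A second literature builds intervals for winners by other means. It includes the hybrid method of Andrews, Kitagawa, and McCloskey (2024), the zoom correction of Zrnic and Fithian (2024), and recent work on effective multiplicity (arXiv:2612.38403). Like the zoom correction, our bounds are looser for arms that trail. Bakshi et al. (2026) randomize the choice of winner, whereas we keep the full-sample winner. Its value has no unbiased estimator (see Shah and Li, 2026), so we seek a one-sided bias guarantee.

Several of our tools are borrowed. The factor two in Theorem 3 is of the kind found by Rüschendorf (1982) and Meng (1994). Theorem 2 nearly removes it for maxima of independent variables. Theorem 4(a) uses the parallel construction of Besag and Clifford (1989), with the Gaussian splitting used by Rasines and Young (2023). It can also be read as choosing multiple-testing cutoffs on a pilot sample, as in Rubin, Dudoit, and van der Laan (2006). The sign group in Theorem 4(b) follows Hartigan (1969).

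## 3 Decision making with resampled experiments

BZZ describe two kinds of experiment. In a *pick-the-best* experiment, the estimates are independent arm means. In a *champion-challenger* experiment, the quantities of interest are lifts over a shared control, so the estimates are correlated. We cover both with the model
$$X=\mu+Z,\qquad Z\sim N(0,\Sigma),$$
where $\mu\in\mathbb R^K$ and $\sigma_k^2=\Sigma_{kk}>0$. Each estimate is based on $n$ observations. The normal version of an $m$-out-of-$n$ resample is
$$X^*=X+\tau W,\qquad \tau^2=n/m,$$
with $W\sim N(0,\Sigma)$ independent of $Z$. We write $P^*$ and $E^*$ for probability and expectation given $X$. Section 4.5 returns to resampling actual observations.

### 3.1 Defining the targets and corrections

Let $M=\max_kX_k$, $M^*=\max_kX^*_k$ and $\theta=\max_k\mu_k$. Let $\hat k$ and $\hat k^*$ be the smallest indices attaining $M$ and $M^*$. The two curses are
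$$WC_{select}=M-\mu_{\hat k},\qquad WC_{global}=M-\theta .$$
BZZ subtract one of the following corrections from $M$:
$$\widehat{WC}_{\rm glo}=E^*[M^*]-M,\qquad \widehat{WC}_{\rm sel}=E^*[M^*-X_{\hat k^*}].$$

We call $\mu$ a *tie* if all its coordinates are equal. Arms that trail by many standard errors drop out of every maximum. Ties therefore also describe, in the limit, any group of equal leaders, and $K=1$ describes a clear winner.

## 4 Family of corrections

### 4.1 What a resample imitates

Define
$$s=\sqrt{1+\tau^2},\qquad c=\frac1{s-1},\qquad Y=\mu+sZ .$$
The vector $Y$ is the experiment that actually took place, with its errors magnified $s$ times. It is unobserved, but a resample imitates it exactly.

> **Lemma 1 (Exchangeability).** For all $\mu$, $\Sigma$ and $m$, the pairs $(Y,X^*)$ and $(X^*,Y)$ have the same distribution.

Indeed, both vectors are $N(\mu,s^2\Sigma)$, and they are jointly normal with the symmetric cross-covariance $s\Sigma$.

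### 4.2 Bias

> **Theorem 1 (Bias).** For all $K$, $\mu$, $\Sigma$ and $m$,
> $$0\le E[WC_{global}]\le E[WC_{select}]\le c\,E[\widehat{WC}_{\rm glo}]\le \frac{s}{\tau^2}E[\widehat{WC}_{\rm sel}],$$
> and the four expressions are equal at ties. Consequently, if $E[\max_kZ_k]>0$, then for either target:
>
> (a) $M-\widehat{WC}_{\rm glo}$ has nonpositive bias at every $\mu$ if and only if $m\le n/3$;
>
> (b) $M-\widehat{WC}_{\rm sel}$ has nonpositive bias at every $\mu$ if and only if $m\le n(\sqrt5-1)/2$.

The intuition is that the maximum is a convex function of the noise level. The selective curse is its slope at level $1$. Resampling measures its average slope between levels $1$ and $s$, which is at least as large. Appendix A gives the proof.

Thus $M-c\,\widehat{WC}_{\rm glo}$ serves both targets. The theorem also accounts for the pattern in BZZ's simulations. At a tie, the unscaled global correction removes a fraction $s-1$ of the curse. With 100 observations, their resample sizes of 79 and 7 give fractions of about $0.5$ and $2.9$.

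### 4.3 Confidence bounds

For $\alpha\in(0,1)$, let $q=\inf\{t:P^*(M^*\le t)\ge1-\alpha\}$, and define
$$\ell_k=X_k-c\,(q-X_k),\qquad k=1,\dots,K. \tag{1}$$
The bound for the winner is $\ell_{\hat k}=M-c(q-M)$. Let
$$\mathcal F=\{\ell_k\ge\mu_k\text{ for some }k\}$$
be the event that some bound fails. Outside $\mathcal F$ we have $\ell_{\hat k}<\mu_{\hat k}\le\theta$, so both targets are covered. So is any other arm that the manager chooses after seeing the data.

Rearranging (1) shows that $\ell_k\ge\mu_k$ exactly when $Y_k\ge q$. With $F=\max_kY_k$, it follows that
$$\mathcal F=\{F\ge q\}=\{P^*(M^*>F)\le\alpha\}. \tag{2}$$
At a tie, $\hat k$ also maximizes $Y$, so $\mathcal F$ is precisely the event that the winner's own bound fails.

> **Theorem 2 (Independent arms).** If $\Sigma$ is diagonal, then for all $K$, $\mu$ and $m$,
> $$\Pr(\mathcal F)\le\frac{\alpha}{1-\alpha}.$$
> If $q$ is instead the $j$-th largest of $B>j$ independently resampled maxima, then $\Pr(\mathcal F)\le j/(B-j)$.

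For example, the 10th largest of 210 resampled maxima guarantees 95% coverage, simulation error included.

The difficulty is that $q$ and $F$ come from the same data, and the bootstrap distribution need not be close to the distribution of $F$. The proof in Appendix B exchanges the largest coordinate of $Y$ with its resampled counterpart. This turns a failure into the event that a resample exceeds its own $(1-\alpha)$ quantile.

> **Theorem 3 (Correlated arms).** For all $K$, $\mu$, $\Sigma$ and $m$, $\Pr(\mathcal F)\le2\alpha$. If $m<n$, then also
> $$|\Pr(\mathcal F)-\alpha|\le\frac{1+\sqrt{\log\tau}}{\tau}.$$

Coverage thus approaches its nominal level as $m/n\to0$, at a rate that does not involve $K$.

For a two-sided interval, add the upper limit $\max_k(X_k+z_{1-\beta}\sigma_k)$, where $z_{1-\beta}$ is the normal quantile. The best arm's term alone exceeds $\theta$ with probability $1-\beta$. The interval therefore contains both targets with probability at least $1-\Pr(\mathcal F)-\beta$.

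### 4.4 Exact coverage from one outer resample

Draw one outer resample $H$, and then $B$ inner resamples from it:
$$H=X+\sqrt{s-1}\,W_0,\qquad X^{(b)}=H+\sqrt{s(s-1)}\,W_b,\quad b=1,\dots,B. \tag{3}$$
Here $W_0,\dots,W_B$ are independent copies of $W$. Given $X$, each $X^{(b)}$ is distributed as $X^*$. For $s=2$, the scheme is one resample of size $n$ followed by resamples of size $n/2$ drawn from it, and $c=1$.

There is also a version that needs neither normality nor $\Sigma$. Let $X$ be the mean of observations $U_1,\dots,U_n\in\mathbb R^K$. Let $H$ be the mean of the first $n_0<n$ of them, and set $s=n/n_0$ and $c=1/(s-1)$. Divide the other observations into $2^r$ groups of equal size, with labels $g(i)\in\{0,1\}^r$. For each of the $B=2^r-1$ nonzero vectors $b\in\{0,1\}^r$, put
$$X^{(b)}=H+\frac1{n_0}\sum_{i>n_0}(-1)^{b\cdot g(i)}U_i . \tag{4}$$

> **Theorem 4 (Exact coverage).** Suppose $j=\alpha(B+1)$ is an integer. In (1), let $q$ be the $j$-th largest of the values $\max_kX^{(b)}_k$.
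>
> (a) Under (3), $\Pr(\mathcal F)=\alpha$ for all $K$, $\mu$, $\Sigma$ and $s>1$.
>
> (b) Under (4), $\Pr(\mathcal F)=\alpha$ whenever the vectors $U_i-\mu$ are independent and have densities symmetric about the origin.

In particular, the winner's bound is valid for both targets everywhere and exact at every tie. Part (b) allows heavy tails, unknown correlation and $K>n$.

### 4.5 Bounded outcomes

Now let $X_k$ be the mean of $n$ i.i.d. outcomes in $[0,1]$, such as conversions, with independent arms. Let $X_k^*$ be the mean of $m$ draws with replacement from arm $k$. Define $q$, the bounds (1) and $\widehat{WC}_{\rm glo}$ from these resamples, with $s=\sqrt{1+n/m}$.

> **Theorem 5 (Nonparametric bootstrap).** Suppose every arm has outcome variance at least $v>0$. Let $2\le m\le n$ and $\alpha\le1/2$. There is a constant $C$, depending only on $v$, such that
> $$\Pr(\mathcal F)\le\frac\alpha{1-\alpha}+\frac{C\log^{3/2}(Kn)}{\sqrt m},\qquad E\big[M-c\,\widehat{WC}_{\rm glo}-\mu_{\hat k}\big]\le\frac{C\log(Kn)}{\sqrt{mn}} .$$
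> At ties, the second bound holds for the absolute bias.

Any $m\le n$ that is large relative to $\log^3(Kn)$ therefore works. Appendix D gives the proof.

## 5 Analysis of the tuning choices

### 5.1 The multiplier is sharp

> **Theorem 6 (Sharpness).** Let $\Sigma=I$ and fix $\alpha\in(0,1)$.
>
> (a) Let $\mu$ be a tie and $K\to\infty$. If $m/n$ and $a\in(0,c)$ are fixed, the bound $M-a(q-M)$ fails with probability tending to one. The same holds for $a=\sqrt{m/n}$ along any sequence with $m\le n$ and $(m/n)\log^2K\to\infty$.
>
> (b) Let $\mu$ be a tie and $K\to\infty$. If $m/n$ is fixed, then $\Pr(\mathcal F)\to\alpha$.
>
> (c) For every sufficiently small $m/n$, there are $K$ and $\mu$ with $\Pr(\mathcal F)>\alpha$.

For independent arms, the worst-case failure probability of the winner's bound thus lies in $[\alpha,\alpha/(1-\alpha)]$ at the multiplier $c$, and equals one below it. Part (c) shows that the constant in Theorem 2 cannot be replaced by $\alpha$.

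The unscaled bound $2M-q$ has the same threshold as the global correction. For $\alpha\le1/2$ we have $q\ge M$, so this bound inherits the guarantees $\alpha/(1-\alpha)$ and $2\alpha$ when $m\le n/3$. Its worst-case coverage is zero when $m>n/3$.

### 5.2 What the resample size controls

Once the multiplier is right, $m$ determines where the procedure is conservative.

> **Proposition 1 (Cost).** Consider the normal model with $q$ as in Section 4.3, and let $\bar\sigma=\max_k\sigma_k$.
>
> (a) If $\mathcal H\le\log K$ is the entropy of the unconditional distribution of $\hat k^*$, then
> $$E[M-\ell_{\hat k}]\le\bar\sigma\sqrt{2\mathcal H}+\bar\sigma\sqrt{\tfrac{s+1}{s-1}}\sqrt{2\log(1/\alpha)} .$$
>
> (b) Suppose $\mu$ has a unique best arm. Let $-b(d)\le0$ be the selective bias of $M-c\,\widehat{WC}_{\rm glo}$ when the means are $d\mu$. Then
> $$\int_0^\infty b(d)\,\frac{\mathrm dd}{d}=\Big(\frac{s\log s}{s-1}-1\Big)E[\max_kZ_k].$$

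By (a), the margin depends on how many arms have a real chance of winning a resample, rather than on $K$. By (b), the area under the overcorrection curve, plotted against log effect size, is the same for every such pattern of means.

### 5.3 Scenario-based recommendations

**Table 1: The trade-off in $m$**

| $m/n$ | Multiplier $c$ | Textbook $\sqrt{m/n}$ | Clear-winner margin | Same, with outer resample | Overcorrection area |
|---|---|---|---|---|---|
| 1 | 2.41 | 1.00 | 2.41 | 1.85 | 0.18 |
| 1/3 | 1.00 | 0.58 | 1.73 | 1.41 | 0.39 |
| 1/24 | 0.25 | 0.20 | 1.22 | 1.12 | 1.01 |
| 1/99 | 0.11 | 0.10 | 1.11 | 1.05 | 1.56 |

*Note:* The margins are $E[M-\ell_{\hat k}]/(z_{1-\alpha}\sigma_1)$ for $K=1$ and $B\to\infty$. They equal $\sqrt{(s+1)/(s-1)}$ and $\sqrt{s/(s-1)}$. The last column is the factor in Proposition 1(b).

- When bias is the concern, larger resamples overcorrect less. Existing unscaled code can be kept by setting $m=n/3$ for the global correction, or $m\approx0.618n$ for the selective one.
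- For a confidence bound in a pick-the-best experiment, use (1) with quantile level $\alpha/(1+\alpha)$ in place of $\alpha$. Smaller resamples are preferable when a clear winner is likely.
- In a champion-challenger experiment, the outer resample avoids the factor two, at the price of a randomized bound.

## 6 Conclusion

The sensitivity of the $m$-out-of-$n$ correction to its resample size need not affect its validity. A resample is an exchangeable copy of the original experiment with magnified errors. Accounting for that magnification protects against both winner's curses, for every $m$ and any number of arms. It adds no regret, since the full-sample winner is still the one deployed.

Our coverage statements are unconditional, and exactness concerns lower bounds. We do not claim that these bounds are the tightest possible. We have not located the worst case within $[\alpha,\alpha/(1-\alpha)]$, nor determined whether the factor two for correlated arms can be lowered.

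# Supplementary Materials

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We use two standard facts throughout. A maximum of finitely many nondegenerate normal variables has no atoms. If $f$ is a $\Lambda$-Lipschitz function of a standard normal vector, then each of $\Pr(f-Ef\ge\delta)$ and $\Pr(f-Ef\le-\delta)$ is at most $e^{-\delta^2/(2\Lambda^2)}$ (Gaussian concentration).

## A Bias and cost

**Proof of Theorem 1.** Let $h(t)=\max_k(\mu_k+tZ_k)$, and let $k(t)$ be the smallest maximizing index. The function $h$ is convex, and $Z_{k(t)}$ is a subgradient at $t$. Hence, for every value of $Z$,
$$h(1)-h(0)\le Z_{k(1)}\le\frac{h(s)-h(1)}{s-1}\le Z_{k(s)}. \tag{A.1}$$
At a tie, all four terms equal $\max_kZ_k$.

The first two terms are $WC_{global}$ and $WC_{select}$, and $E[WC_{global}]\ge0$ by Jensen's inequality. Since $h(s)=F$ has the law of $M^*$, the third term has mean $cE[\widehat{WC}_{\rm glo}]$. For the fourth, normality gives $E[\tau W\mid X^*]=(\tau^2/s^2)(X^*-\mu)$. Therefore
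$$E[\widehat{WC}_{\rm sel}]=E[\tau W_{\hat k^*}]=\frac{\tau^2}{s^2}E[(X^*-\mu)_{\hat k^*}]=\frac{\tau^2}{s}E[Z_{k(s)}].$$
Taking expectations in (A.1) proves the chain.

By the chain, an unscaled correction leaves nonpositive bias for both targets if its multiplier is at most one. If the multiplier exceeds one, the bias at a tie is positive. Finally, $c\le1$ is equivalent to $\tau^2\ge3$, and $s\le\tau^2$ is equivalent to $\tau^2\ge(1+\sqrt5)/2$. ∎

**Proof of Proposition 1.** (a) Given $X$, the maximum $M^*$ is a $\tau\bar\sigma$-Lipschitz function of a standard normal vector. Hence $q\le E^*[M^*]+\tau\bar\sigma\sqrt{2\log(1/\alpha)}$. By (A.1),
$$E[c(q-M)]\le E[Z_{k(s)}]+c\tau\bar\sigma\sqrt{2\log(1/\alpha)},$$
and $c\tau=\sqrt{(s+1)/(s-1)}$.

We bound the first term as in Russo and Zou (2016). Let $p_k=\Pr(k(s)=k)=\Pr(\hat k^*=k)$. If $p_k>0$ and $\lambda>0$, Jensen's inequality gives
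$$\exp\big(\lambda E[Z_k\mid k(s)=k]\big)\le e^{\lambda^2\bar\sigma^2/2}/p_k .$$
Optimizing over $\lambda$ bounds the conditional mean by $\bar\sigma\sqrt{2\log(1/p_k)}$. Averaging over $k$ and using concavity of the square root gives $E[Z_{k(s)}]\le\bar\sigma\sqrt{2\mathcal H}$.

(b) Let $w(t)=E[Z_{k(t)}]$, computed at the means $\mu$. This function is nondecreasing. By dominated convergence, $w(0+)=0$ and $w(\infty)=E[\max_kZ_k]$. Replacing $\mu$ by $d\mu$ replaces $w(t)$ by $w(t/d)$. Since $h(s)-h(1)=\int_1^sZ_{k(t)}\,\mathrm dt$,
$$b(d)=c\int_1^s\big[w(t/d)-w(1/d)\big]\,\mathrm dt .$$
By Frullani's formula, the integral of the bracket against $\mathrm dd/d$ is $w(\infty)\log t$. The bracket is nonnegative, so we may exchange the integrals. The result follows from $c\int_1^s\log t\,\mathrm dt=s\log s/(s-1)-1$. ∎

## B Coverage with independent arms

**Proof of Theorem 2.** Write $Y'=X^*$ and $F'=M^*$. The pairs $(Y_k,Y'_k)$ are independent across $k$, and each is exchangeable by Lemma 1. Exchanging $Y_k$ and $Y'_k$ for a single $k$ therefore preserves the joint law of $(Y,Y')$. Each pair has correlation $1/s<1$, so the $2K$ coordinates are almost surely distinct.

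Since $X_k=\mu_k+(Y_k-\mu_k)/s$, the conditional tail of $F'$ is
$$\pi(t,y)=\Pr(F'>t\mid Y=y)=1-\prod_{k}\Phi\Big(\frac{t-\mu_k-(y_k-\mu_k)/s}{\tau\sigma_k}\Big).$$
This function is continuous and strictly decreasing in $t$, and increasing in each $y_k$. By (2), $\mathcal F=\{\pi(F,Y)\le\alpha\}$.

*Step 1: On a failure, the resample usually stays below $F$.* On $\mathcal F$ we have $\Pr(F'<F\mid Y)\ge1-\alpha$. Define
$$A_k=\{Y_k\text{ is the largest of the }2K\text{ coordinates, and }\pi(Y_k,Y)\le\alpha\}.$$
Then
$$(1-\alpha)\Pr(\mathcal F)\le\Pr(\mathcal F,\ F'<F)=\sum_k\Pr(A_k).$$

*Step 2: Exchange the leading coordinate.* Let $Y^{[k]}$ be $Y$ with $Y_k$ replaced by $Y'_k$. Exchanging the $k$-th pair shows that $\Pr(A_k)=\Pr(A'_k)$, where
$$A'_k=\{Y'_k\text{ is the largest of the }2K\text{ coordinates, and }\pi(Y'_k,Y^{[k]})\le\alpha\}.$$
On $A'_k$ we have $Y'_k=F'$, and $Y\le Y^{[k]}$ in every coordinate. Monotonicity gives
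$$\pi(F',Y)\le\pi(F',Y^{[k]})\le\alpha .$$

*Step 3: Sum over arms.* The events $A'_k$ are disjoint. Given $Y$, the variable $\pi(F',Y)$ is uniform on $(0,1)$. Thus
$$\sum_k\Pr(A'_k)\le\Pr\big(\pi(F',Y)\le\alpha\big)=\alpha .$$
Together with Step 1, this proves the first claim.

*Step 4: Finitely many resamples.* Let $q$ be the $j$-th largest of $B$ resampled maxima. Given $Y$, the variable $V=\pi(q,Y)$ is the $j$-th smallest of $B$ independent uniforms. It is therefore $\mathrm{Beta}(j,B+1-j)$ and independent of $Y$. Failure means $\pi(F,Y)\le V$. Applying the first claim conditionally on $V$ gives $\Pr(\mathcal F)\le E[V/(1-V)]=j/(B-j)$. ∎

## C Coverage with correlated arms

**Proof of Theorem 4.** The identity $\mathcal F=\{F\ge q\}$ is algebraic and holds in both parts, with $Y=\mu+s(X-\mu)$. It suffices to show that $F$ has a uniform rank among itself and the $B$ resampled maxima. Failure, which means being among the largest $j$, then has probability $j/(B+1)=\alpha$.

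(a) We have $Y-H=(s-1)Z-\sqrt{s-1}\,W_0$. Its covariance matrix is $s(s-1)\Sigma$, and its covariance with $H$ is $(s-1)\Sigma-(s-1)\Sigma=0$. Hence, given $H$, the vectors $Y,X^{(1)},\dots,X^{(B)}$ are i.i.d. Their maxima have no atoms, so the rank is uniform.

(b) Let $\varepsilon_i=U_i-\mu$. For every $b\in\{0,1\}^r$, define
$$V_b=H+\frac1{n_0}\sum_{i>n_0}(-1)^{b\cdot g(i)}\varepsilon_i .$$
Then $V_0=\mu+n_0^{-1}\sum_{i\le n}\varepsilon_i=Y$. For $b\ne0$ the signs sum to zero, so $V_b=X^{(b)}$.

Fix $a\in\{0,1\}^r$, and multiply each $\varepsilon_i$ with $i>n_0$ by $(-1)^{a\cdot g(i)}$. This preserves the law of the data and sends $V_b$ to $V_{a+b}$, with addition modulo two. The ranks of the $2^r$ maxima thus have a common distribution. For $b\ne b'$, any coordinate of $V_b$ minus any coordinate of $V_{b'}$ is a nonconstant affine function of the errors. The maxima are therefore almost surely distinct, and the common distribution is uniform. ∎

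The next lemma is used here and in Appendix E. For $u\in(0,1)$, choose $t_u$ with $\Pr(F>t_u)=u$, and set $G_u=P^*(M^*>t_u)$. By Lemma 1, $E[G_u]=u$.

> **Lemma 2.** If $u<\alpha$, then $\Pr(\mathcal F)\ge u-\Pr(G_u>\alpha)$. If $u>\alpha$, then $\Pr(\mathcal F)\le u+\Pr(G_u\le\alpha)$.

*Proof.* The function $t\mapsto P^*(M^*>t)$ is nonincreasing. By (2),
$$\{F>t_u\}\cap\{G_u\le\alpha\}\subset\mathcal F\subset\{F>t_u\}\cup\{G_u\le\alpha\}.\qquad∎$$

**Proof of Theorem 3.** Let $S$ be the set of $y$ with $\Pr(M^*\ge\max_ky_k\mid Y=y)\le\alpha$. Put $p=\Pr(Y\in S)$, which equals $\Pr(\mathcal F)$. The definition of $S$ and Lemma 1 give
$$\alpha p\ge\Pr(Y\in S,\ X^*\in S,\ M^*\ge F)\ge\tfrac12\Pr(Y\in S,\ X^*\in S).$$
We may take $X^*=X^{(1)}$ from (3). Then $Y$ and $X^*$ are i.i.d. given $H$, so the last probability equals $E[\Pr(Y\in S\mid H)^2]\ge p^2$. Hence $p\le2\alpha$.

For the second claim, write $X=\mu+\Sigma^{1/2}\xi$ and $X^*=\mu+\Sigma^{1/2}(\xi+\tau\omega)$, where $\xi$ and $\omega$ are independent standard normal vectors. Then $G_u=\Pr(\xi+\tau\omega\in D\mid\xi)$ for a fixed set $D$. Its derivative in a unit direction $e$ is
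$$\tau^{-1}E\big[\langle\omega,e\rangle\mathbf 1\{\xi+\tau\omega\in D\}\mid\xi\big],$$
which is at most $1/(\tau\sqrt{2\pi})$ in absolute value. Apply Gaussian concentration and Lemma 2 with $u=\alpha\pm\delta$ to obtain
$$|\Pr(\mathcal F)-\alpha|\le\delta+e^{-\pi\tau^2\delta^2}.$$
If $\alpha\pm\delta$ lies outside $(0,1)$, the corresponding side is trivial. Now take $\delta=\sqrt{\log\tau}/\tau$. ∎

**Other convex targets.** Let $\psi:\mathbb R^K\to\mathbb R$ be convex, for example the value of the best portfolio of treatments. Since $X=Y/s+(1-1/s)\mu$,
$$\psi(\mu)\ge\psi(X)-c\,\big(\psi(Y)-\psi(X)\big).$$
Compute $q$ from $\psi$ in place of the maximum. The bound $\psi(X)-c(q-\psi(X))$ can then exceed $\psi(\mu)$ only if $\psi(Y)>q$. This event implies $P^*(\psi(X^*)\ge\psi(Y))\le\alpha$, so the first paragraph of the last proof bounds its probability by $2\alpha$. With the outer resample, exchangeability bounds it by $\alpha$.

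## D Bounded outcomes

We use two published results.

*Coupling (Sakhanenko, 1984).* There is an absolute constant $c_0>0$ with the following property. Let $T$ be a sum of at most $n$ independent centered variables bounded by one in absolute value. On an enlarged probability space there is a centered normal variable $G$ with the variance of $T$ such that $Ee^{c_0|T-G|}\le1+n$.

*Nazarov's inequality (see Chernozhukov, Chetverikov, and Kato, 2017).* If $G\in\mathbb R^K$ is normal, with any mean and all variances at least $\sigma^2$, then for all $t$ and $\delta>0$,
$$\Pr(t<\max_kG_k\le t+\delta)\le\frac\delta\sigma\big(\sqrt{2\log K}+2\big).$$

**Proof of Theorem 5.** Let $L=\log(Kn)$. Let $v_k$ be the outcome variance of arm $k$, and $\hat v_k$ the variance of its empirical distribution. Put $Y=\mu+s(X-\mu)$ and $F=\max_kY_k$, so that (2) still holds. Norms are maximum norms, and $C$ may change from line to line.

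*Step 1: Couple with the normal model.* Apply the coupling independently in each arm. This gives $Z\sim N(0,\operatorname{diag}(v_k/n))$ such that
$$\|X-\mu-Z\|\le CL/n,\qquad \max_k|\sqrt{\hat v_k}-\sqrt{v_k}|\le C\sqrt{L/n}.$$
Each inequality holds with probability at least $1-1/n$, and also in expectation. The first follows from the exponential moment and a union bound. The second follows from Hoeffding's inequality for the first two sample moments, and $v_k\ge v$.

Conditionally on the data and $Z$, apply the coupling to the resampled sums. This gives a standard normal vector $\omega$, independent of the data and $Z$, such that
$$\max_k\big|X^*_k-X_k-\sqrt{\hat v_k/m}\,\omega_k\big|\le CL/m,\qquad\|\omega\|\le C\sqrt L .$$
Each inequality holds with conditional probability at least $1-1/n$, and in conditional expectation.

Define $\tilde Y=\mu+sZ$ and $\tilde X^*_k=\mu_k+Z_k+\sqrt{v_k/m}\,\omega_k$, with maxima $\tilde F$ and $\tilde M^*$. These variables follow the normal model exactly. Let $P^*$ now condition on both the data and $Z$, and set $\delta=CL/m$. Since $m\le n$ and $s\le\sqrt{2n/m}$, there is an event $\Omega$ of probability at least $1-2/n$ on which
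$$|F-\tilde F|\le\delta,\qquad P^*(|M^*-\tilde M^*|>\delta)\le2/n .$$
Also $E|F-\tilde F|+E|M^*-\tilde M^*|\le CL/m$.

*Step 2: Coverage.* On $\Omega\cap\mathcal F$,
$$P^*(\tilde M^*>\tilde F+2\delta)\le P^*(M^*>F)+2/n\le\alpha+2/n .$$
Nazarov's inequality with $\sigma^2=v/m$ then gives $P^*(\tilde M^*>\tilde F)\le\alpha+\epsilon$, where $\epsilon=CL^{3/2}/\sqrt m$. This is the failure event of the normal model at level $\alpha+\epsilon$. If $\epsilon\le1/4$, Theorem 2 yields
$$\Pr(\mathcal F)\le\frac{\alpha+\epsilon}{1-\alpha-\epsilon}+\frac2n\le\frac{\alpha}{1-\alpha}+8\epsilon+\frac2n .$$
If $\epsilon>1/4$, the final bound is trivial.

*Step 3: Bias.* Inequality (A.1) does not use normality. It gives $M-\mu_{\hat k}\le c(F-M)$, with equality at ties. The bias is therefore at most $c(E[F]-E[M^*])$, again with equality at ties. Since $E[\tilde F]=E[\tilde M^*]$, Step 1 gives $|E[F]-E[M^*]|\le CL/m$. Finally, $c\le(1+\sqrt2)\sqrt{m/n}$ when $m\le n$. ∎

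## E Sharpness

**Proof of Theorem 6.** The maximum of $K$ independent standard normals is $b_K+O_p(1/b_K)$, for constants $b_K\sim\sqrt{2\log K}$. In parts (a) and (b) we may take $\mu=0$, so that $M$ and $M^*/s$ both have this distribution.

(a) Put $\lambda=(1+1/a)/s$. The bound fails exactly when $P^*(M^*/s>\lambda M)\le\alpha$.

Suppose that $(\lambda-1)\log K\to\infty$. We have $M^*/s-M=O_p(1/b_K)$, while $b_K(\lambda-1)M\to\infty$ in probability. Hence $\Pr(M^*/s>\lambda M)\to0$. By Markov's inequality, the bound fails with probability tending to one.

The condition holds for fixed $a<c$, because then $\lambda>1$ is fixed. If $a=1/\tau$ with $\tau\ge1$, then $\lambda^2=1+2\tau/s^2\ge1+1/\tau$. Thus $\lambda-1\ge(\sqrt2-1)\sqrt{m/n}$, and the condition holds again.

(b) Fix $u\in(0,1)$ and let $x=t_u/s$. Then $\Phi(x)^K=1-u$ and $x\sim\sqrt{2\log K}$. Take two resamples that are independent given $X$. For a given arm, their standardized coordinates have correlation $s^{-2}$. Let $r_K$ be the probability that both exceed $x$. Considering their sum gives
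$$Kr_K\le K\,\Phi\Big(-x\sqrt{2/(1+s^{-2})}\Big)\to0 .$$
Therefore
$$E[(1-G_u)^2]=\big(1-2\Phi(-x)+r_K\big)^K\to(1-u)^2 .$$
Since $E[G_u]=u$, it follows that $G_u\to u$ in probability. Lemma 2, with $u$ approaching $\alpha$ from each side, gives $\Pr(\mathcal F)\to\alpha$.

(c) Fix $t>0$ with $\Phi(-t)<\alpha$, and let $\rho=1/s$. Take $K$ arms with mean $-sb_K$, and one further arm with mean $-st$ and error $\xi$. Among the first $K$ arms, the maxima of $Y$ and of $X^*$ both tend to zero in probability. Let $P_K$ be the value of $P^*(M^*>F)$ computed from these $K$ arms alone. It is independent of $\xi$. By (b), applied at every level, it converges in distribution to a uniform variable.

If $\xi>t$, the further arm attains $F$ with probability tending to one, and $P^*(M^*>F)$ converges in probability to $\Phi(-\xi(s-1)/\tau)$. For small $\rho$, this limit is below $\alpha$ for all $\xi>t$.

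If $\xi<t$, one of the first $K$ arms attains $F$ with probability tending to one, and
$$P^*(M^*\le F)=(1-P_K)\,D_\rho(\xi)+o_p(1),\qquad D_\rho(\xi)=\Phi\Big(\frac{t-\rho\xi}{\sqrt{1-\rho^2}}\Big).$$
The limiting failure probability given $\xi$ is then at least $1-(1-\alpha)/D_\rho(\xi)$. Combining the two cases,
$$\liminf_{K\to\infty}\Pr(\mathcal F)\ge1-(1-\alpha)\,E\Big[\frac{\mathbf 1\{\xi<t\}}{D_\rho(\xi)}\Big].$$
On $\{\xi<t\}$ we have $D_\rho\ge1/2$, so we may differentiate under the expectation. At $\rho=0$ the expectation equals one and has derivative $-\varphi(t)^2/\Phi(t)^2<0$. The right side therefore exceeds $\alpha$ for all small $\rho>0$. ∎
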